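# A Short Proof That Halpern's Axioms Characterize SEMs Among Finite GSEMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized structural-equations models (GSEMs) list the outcomes of interventions without deriving them from equations. Peters and Halpern showed that, when all interventions are allowed, the finite GSEMs satisfying the axiom system $AX^+$ are exactly those equivalent to structural-equations models (SEMs). Their proof rests on the completeness theorem for $AX^+$. We give a self-contained proof that uses neither completeness nor the induction comparing two models that underlies it. The key step is that a maximal set of variables that fails to sustain a given assignment omits exactly one variable. The acyclic case follows in a few lines.

## 1 Introduction

A modeler can describe a causal system by its mechanisms, or by what happens when someone intervenes on it. *Structural-equations models* (SEMs) take the first route, with one equation for each variable. The *generalized structural-equations models* (GSEMs) of Peters and Halpern [2021] take the second, with a set of outcomes for each intervention. When does a description of the second kind come from one of the first?

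Peters and Halpern [2021, Theorems 3.4 and 3.5] answer this question for finite models in which all interventions are allowed. Such a GSEM is equivalent to a SEM exactly when it satisfies the axioms $AX^+$ of Halpern [2000], and to an acyclic SEM exactly when it satisfies $AX^+_{rec}$. Their argument passes from outcomes to formulas, applies the completeness theorem for $AX^+$, and passes back.

The result becomes much easier if we fix an assignment and ask which interventions produce it. Consider the SEM with equations $X=0$, $Y=X$, and $Z=Y$. The assignment $(1,1,0)$ violates the equations for $X$ and $Z$. To make it an outcome we must set $X$ and $Z$, and it does not matter whether we also set $Y$. In any SEM, the sets of variables that *sustain* an assignment in this sense are those that contain every variable whose equation is violated.

The axioms force the same pattern on a GSEM. Composition says that a superset of a sustaining set is sustaining. Reversibility implies that a maximal non-sustaining set omits at most one variable. So everything is decided by the interventions on all variables but one, and these are the structural equations.

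The theorems are those of Peters and Halpern, and the construction of the equations is Halpern's; our contribution is the shorter argument. One point about the statement needs care. The unique-outcomes axiom D9 must cover interventions on all the variables, as it does in the statement of $AX^+$ given by Beckers [2025]. Otherwise the theorem is false (Example 3.3). We also prove what remains true without that case.

Section 2 recalls the definitions, and Section 3 states the results. Section 4 compares the argument with earlier ones. The axioms are listed in Appendix A, and all proofs are in Appendix B.

## 2 SEMs and GSEMs: a review

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R,\mathcal I)$ consists of exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(X)$ for each variable $X$, and a set $\mathcal I$ of allowed interventions. For a set $\vec X$ of variables, $\mathcal R(\vec X)$ is the product of their ranges. A *context* is an element $\mathbf u\in\mathcal R(\mathcal U)$. An *assignment* is an element $\mathbf v\in\mathcal R(\mathcal V)$, and $\mathbf v[\vec X]$ is its restriction to $\vec X$.

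An *intervention* has the form $\vec X\gets\vec x$, where $\vec X\subseteq\mathcal V$ may be empty and $\vec x\in\mathcal R(\vec X)$. The intervention $\vec X\gets\vec x;\,Y\gets y$ also sets $Y$ to $y$, overriding any earlier value. The set of all interventions is $\mathcal I_{univ}$.

A *GSEM* $M$ specifies a set $M(\mathbf u,\vec X\gets\vec x)$ of assignments, called *outcomes*, for each context and each allowed intervention. The only requirement is *effectiveness*: each such outcome satisfies $\mathbf v[\vec X]=\vec x$. The GSEM is *finite* if $\mathcal U$, $\mathcal V$, and all ranges are finite.

A *SEM* has a finite signature and, for each $W\in\mathcal V$, a function
$$F_W:\mathcal R(\mathcal U)\times\mathcal R(\mathcal V-\{W\})\to\mathcal R(W).$$
In context $\mathbf u$, an assignment $\mathbf v$ *violates* the equation for $W$ if $\mathbf v[W]\ne F_W(\mathbf u,\mathbf v[\mathcal V-\{W\}])$. The outcomes of $\vec X\gets\vec x$ are the assignments with $\mathbf v[\vec X]=\vec x$ that violate no equation for a variable outside $\vec X$. There may be no outcomes, or several.

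We say that $F_Z(\mathbf u,\cdot)$ *depends on* $Y$ if it takes different values at two arguments that differ only at $Y$. A SEM is *acyclic* if, for each $\mathbf u$, there is a total order $\prec_{\mathbf u}$ on $\mathcal V$ such that $Y\prec_{\mathbf u}Z$ whenever $F_Z(\mathbf u,\cdot)$ depends on $Y$.

An *event* is a Boolean combination of statements $X=x$ with $X\in\mathcal V$. We write $\vec X=\vec x$ for a conjunction of such statements; the empty conjunction is *true*. For an event $\varphi$, the formula $[\vec X\gets\vec x]\varphi$ holds in context $\mathbf u$ if every outcome in $M(\mathbf u,\vec X\gets\vec x)$ satisfies $\varphi$. Its dual $\langle\vec X\gets\vec x\rangle\varphi$ holds if some outcome does. *Causal formulas* are Boolean combinations of these. A formula is *valid* in $M$ if it holds in every context.

Two models are *equivalent* if they have the same signature and the same outcomes. Since truth is defined from outcomes, equivalent models satisfy the same formulas.

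## 3 Finite GSEMs

### 3.1 The characterization

**Theorem 3.1** [Peters and Halpern 2021, Theorem 3.4]**:** *A finite GSEM $M$ with $\mathcal I=\mathcal I_{univ}$ is equivalent to a SEM if and only if all the axioms of $AX^+$ are valid in $M$.*

**Theorem 3.2** [Peters and Halpern 2021, Theorem 3.5]**:** *A finite GSEM $M$ with $\mathcal I=\mathcal I_{univ}$ is equivalent to an acyclic SEM if and only if all the axioms of $AX^+_{rec}$ are valid in $M$.*

The outcomes of a SEM themselves form a finite GSEM. The "only if" directions therefore show that every SEM (respectively, acyclic SEM) is equivalent to a finite GSEM satisfying $AX^+$ (respectively, $AX^+_{rec}$).

The proof needs one definition. Given a model $M$ and a context $\mathbf u$, say that $\vec X\subseteq\mathcal V$ *sustains* $\mathbf v$ if the intervention $\vec X\gets\mathbf v[\vec X]$ is allowed and has $\mathbf v$ as an outcome. By effectiveness, this relation determines the outcomes:
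$$M(\mathbf u,\vec X\gets\vec x)=\{\mathbf v:\ \mathbf v[\vec X]=\vec x\text{ and }\vec X\text{ sustains }\mathbf v\}.\tag{1}$$
In a SEM with $\mathcal I=\mathcal I_{univ}$, let $\vec B$ be the set of variables whose equations $\mathbf v$ violates. The definition of outcomes then reads
$$\vec X\text{ sustains }\mathbf v\iff\vec B\subseteq\vec X.\tag{2}$$
Thus, to represent a GSEM by a SEM, it suffices to find equations for which (2) holds in the GSEM.

### 3.2 Interventions on all the variables

Axiom D9 requires exactly one outcome for an intervention on $\mathcal V$ or on $\mathcal V-\{X\}$. Halpern [2000] and Peters and Halpern [2021] mention only the second case. The first cannot be omitted.

**Example 3.3:** Let $M$ have one context and one binary endogenous variable $X$. The empty intervention and $X\gets0$ both have the single outcome $X=0$, and $X\gets1$ has no outcome. Then D3 holds, D5 has no instances, and D9 holds for $\mathcal V-\{X\}=\emptyset$. The other axioms of $AX^+$ hold in every finite GSEM. But $X\gets1$ has an outcome in every SEM, so no SEM is equivalent to $M$. ∎

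Interventions on all of $\mathcal V$ are the only place where this can happen.

**Proposition 3.4:** *Let $M$ be a finite GSEM with $\mathcal I=\mathcal I_{univ}$ that satisfies $AX^+$, except possibly for the case $\vec Y=\mathcal V$ of D9. Then some SEM has the same outcomes as $M$ for every intervention on a proper subset of $\mathcal V$.*

## 4 Related results and techniques

### 4.1 Earlier proofs

Composition, effectiveness, and reversibility are due to Galles and Pearl [1998]. Halpern [2000] adapted them to equations with any number of solutions, and his completeness proof is the closest predecessor of our argument. Starting from a maximal consistent set of formulas, he reads off equations from the interventions on all variables but one. He then shows that the set and the resulting SEM agree, by induction on the number of variables not intervened on. The inductive step uses composition and reversibility both inside the consistent set and, through their soundness, inside the SEM.

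Peters and Halpern [2021] define the same equations. They use the completeness theorem to show that the GSEM and the SEM agree on all formulas (their Theorem B.1), and agreement on formulas implies agreement on outcomes (their Theorem 2.1). Ibeling and Icard [2023, Proposition 1] give an analogous representation theorem for Rubin causal models, where outcomes are unique.

We keep Halpern's equations and his use of the two axioms to add or remove one intervened variable. We need no provability, consistent sets, or reduction of arbitrary formulas to special ones. Stripping those from the earlier proof would still leave an induction that moves back and forth between two models and requires soundness beforehand. Fixing $\mathbf v$ replaces that induction with the choice of one maximal set in one model. Each of the two axioms gives one direction of (2), and soundness plays no part in the construction.

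### 4.2 Causal constraints models

Identity (1) also gives the other equivalence theorem of Peters and Halpern. A *causal constraints model* (CCM) [Blom et al. 2019], in their formulation, is a signature together with a set of pairs $(f,a)$. Here $f:\mathcal R(\mathcal U)\times\mathcal R(\mathcal V)\to\{0,1\}$, and $a$ is a family of subsets of $\mathcal V$. The outcomes of an allowed intervention $\vec X\gets\vec x$ are the $\mathbf v$ such that $\mathbf v[\vec X]=\vec x$ and $f(\mathbf u,\mathbf v)=1$ for every pair $(f,a)$ with $\vec X\in a$.

**Theorem 4.1** [Peters and Halpern 2021, Theorem 5.1]**:** *Over any signature, each GSEM is equivalent to a CCM, and each CCM to a GSEM.*

Our proof of this theorem is theirs, with the constraints for a common set of variables merged into one.

## 5 Conclusion

For a fixed assignment, composition and reversibility are closure properties of a family of subsets of $\mathcal V$. When $\mathcal V$ is finite, they force a nonempty family to consist of the supersets of a single set. The unique-outcomes axiom supplies equations for which that set consists of the variables whose equations are violated. This is all that the characterization of SEMs among finite GSEMs requires.

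## A The axioms

The system $AX^+$ has axioms D0–D5 and D7–D9, with modus ponens as its inference rule. Adding D6 gives $AX^+_{rec}$.

For distinct variables $Y$ and $Z$, the formula $Y\leadsto Z$ is the disjunction of
$$[\vec X\gets\vec x](Z=z)\wedge[\vec X\gets\vec x;\,Y\gets y](Z=z')$$
over all $\vec X\subseteq\mathcal V$ (including those that contain $Y$), all $\vec x$ and $y$, and all $z\ne z'$.

- **D0.** Every instance of a propositional tautology.
- **D1.** $[\vec Y\gets\vec y](X=x\Rightarrow X\ne x')$, for $x\ne x'$.
- **D2.** $[\vec Y\gets\vec y]\bigvee_{x\in\mathcal R(X)}X=x$.
- **D3** (composition). $\langle\vec X\gets\vec x\rangle(W=w\wedge\vec Y=\vec y)\Rightarrow\langle\vec X\gets\vec x;\,W\gets w\rangle(\vec Y=\vec y)$.
- **D4** (effectiveness). $[\vec W\gets\vec w;\,X\gets x](X=x)$.
- **D5** (reversibility). For distinct $Y,W\notin\vec X$ and $\vec Z=\mathcal V-(\vec X\cup\{Y,W\})$,
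$$\begin{aligned}&\langle\vec X\gets\vec x;\,Y\gets y\rangle(W=w\wedge\vec Z=\vec z)\ \wedge\ \langle\vec X\gets\vec x;\,W\gets w\rangle(Y=y\wedge\vec Z=\vec z)\\&\qquad\Rightarrow\langle\vec X\gets\vec x\rangle(W=w\wedge Y=y\wedge\vec Z=\vec z).\end{aligned}$$
- **D6** (recursiveness). $(X_0\leadsto X_1\wedge\dots\wedge X_{k-1}\leadsto X_k)\Rightarrow\neg(X_k\leadsto X_0)$, for $k\ge1$.
- **D7.** $\big([\vec X\gets\vec x]\varphi\wedge[\vec X\gets\vec x](\varphi\Rightarrow\psi)\big)\Rightarrow[\vec X\gets\vec x]\psi$.
- **D8.** $[\vec X\gets\vec x]\varphi$, for each propositional tautology $\varphi$.
- **D9** (unique outcomes). $\langle\vec Y\gets\vec y\rangle\mathit{true}\wedge\big(\langle\vec Y\gets\vec y\rangle\varphi\Rightarrow[\vec Y\gets\vec y]\varphi\big)$, for $\vec Y=\mathcal V$ or $\vec Y=\mathcal V-\{X\}$.

Taking $\varphi$ to be $\mathcal V=\mathbf v$ shows that D9 holds exactly when each of these interventions has one outcome. We have stated it as Beckers [2025] does, following Halpern and Peters [2022]. (The version printed by Peters and Halpern [2021] has a diamond in place of the box, but their proofs use it as a uniqueness axiom.)

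The distinctness conditions in D5 and in $\leadsto$ are often left implicit, but are needed for soundness; for reversibility, this was noted by Halpern [2013]. Allowing $Y\in\vec X$ or $W\in\vec X$ in D5 would add nothing. If, say, $Y\in\vec X$, the second premise forces $\vec x[Y]=y$, and the first premise then gives the conclusion in any GSEM.

## B Proofs

**Theorem 3.1:** *A finite GSEM $M$ with $\mathcal I=\mathcal I_{univ}$ is equivalent to a SEM if and only if all the axioms of $AX^+$ are valid in $M$.*

**Proof:** Suppose that the axioms are valid in $M$. Using D9, define a SEM by letting $F_W(\mathbf u,\vec y)$ be the value of $W$ in the unique outcome in $M(\mathbf u,\mathcal V-\{W\}\gets\vec y)$. Fix $\mathbf u$ and $\mathbf v$, and let $\vec B$ be the set of variables whose equations $\mathbf v$ violates. Call a set *sustaining* if it sustains $\mathbf v$ in $M$. By construction, $W\in\vec B$ exactly when $\mathcal V-\{W\}$ is not sustaining. By (1) and (2), it suffices to show that $\vec X$ is sustaining if and only if $\vec B\subseteq\vec X$.

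By effectiveness, $\vec X$ is sustaining exactly when $\langle\vec X\gets\mathbf v[\vec X]\rangle(\vec Z=\mathbf v[\vec Z])$ holds for $\vec Z=\mathcal V-\vec X$. So D3, D5, and D9, with all values taken from $\mathbf v$, give respectively:

- **(a)** If $\vec X$ is sustaining, so is $\vec X\cup\{W\}$, and hence so is every superset of $\vec X$.
- **(b)** If $\vec X\cup\{Y\}$ and $\vec X\cup\{W\}$ are sustaining, for distinct $Y,W\notin\vec X$, so is $\vec X$.
- **(c)** $\mathcal V$ is sustaining.

If $\vec X$ is sustaining and $W\notin\vec X$, then $\mathcal V-\{W\}$ is sustaining by (a), so $W\notin\vec B$. Thus $\vec B\subseteq\vec X$.

If $\vec X$ is not sustaining, enlarge it to a maximal non-sustaining set. That set omits at least one variable by (c), and at most one by (b). So it is $\mathcal V-\{W\}$ for some $W$, and $W\in\vec B-\vec X$. Thus $\vec B\not\subseteq\vec X$, and the two models are equivalent.

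For the converse, we check the axioms in a SEM. D0, D1, D2, D4, D7, and D8 hold in every finite GSEM, by effectiveness and the definition of truth. D3 holds because an outcome with $W=w$ remains an outcome when the equation for $W$ is replaced by $W=w$. In D5, both premises describe the same assignment $\mathbf v$. By (2), its set $\vec B$ lies in $(\vec X\cup\{Y\})\cap(\vec X\cup\{W\})=\vec X$, so $\vec X$ sustains $\mathbf v$, which is the conclusion. D9 holds because at most one variable is left unset, and its equation determines its value. ∎

**Theorem 3.2:** *A finite GSEM $M$ with $\mathcal I=\mathcal I_{univ}$ is equivalent to an acyclic SEM if and only if all the axioms of $AX^+_{rec}$ are valid in $M$.*

**Proof:** By Theorem 3.1, it suffices to show that a SEM is acyclic if and only if D6 is valid in it. Fix a context $\mathbf u$.

If $F_Z(\mathbf u,\cdot)$ depends on $Y$, then two interventions on $\mathcal V-\{Z\}$ that differ only at $Y$ witness $Y\leadsto Z$. So D6 implies that the dependence relation has no cycle, and it therefore extends to a total order $\prec_{\mathbf u}$.

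Conversely, given such an order, each intervention has exactly one outcome, found by evaluating the variables in order. Appending $Y\gets y$ does not change the values found before $Y$. So $Y\leadsto Z$ implies $Y\prec_{\mathbf u}Z$, and D6 follows. ∎

Since acyclic SEMs have unique outcomes, the theorem also holds if $AX^+_{rec}$ includes Halpern's axiom D10, which asserts a unique outcome for every intervention.

**Proposition 3.4:** *Let $M$ be a finite GSEM with $\mathcal I=\mathcal I_{univ}$ that satisfies $AX^+$, except possibly for the case $\vec Y=\mathcal V$ of D9. Then some SEM has the same outcomes as $M$ for every intervention on a proper subset of $\mathcal V$.*

**Proof:** The proof of Theorem 3.1 uses the omitted case only for (c). If $\vec X\ne\mathcal V$ is not sustaining, enlarge it instead to a set that is maximal among the non-sustaining *proper* subsets of $\mathcal V$. By (b), this set omits exactly one variable. The rest of the argument is unchanged. ∎

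**Theorem 4.1:** *Over any signature, each GSEM is equivalent to a CCM, and each CCM to a GSEM.*

**Proof:** The outcomes of a CCM satisfy effectiveness, so they form a GSEM. Given a GSEM, take one constraint $(f_{\vec X},\{\vec X\})$ for each $\vec X\subseteq\mathcal V$, where $f_{\vec X}(\mathbf u,\mathbf v)=1$ exactly when $\vec X$ sustains $\mathbf v$ in context $\mathbf u$. By (1), this CCM has the same outcomes. ∎

## References

Beckers, S. (2025). Nondeterministic causal models. In *Proc. Conference on Causal Learning and Reasoning*. arXiv:2405.14001.

Blom, T., S. Bongers, and J. M. Mooij (2019). Beyond structural causal models: causal constraints models. In *Proc. 35th Conference on Uncertainty in Artificial Intelligence*.

Galles, D. and J. Pearl (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science* 3(1), 151–182.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research* 12, 317–337. arXiv:cs/0005030.

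Halpern, J. Y. (2013). From causal models to counterfactual structures. *Review of Symbolic Logic* 6(2), 305–322. arXiv:1106.2647.

Halpern, J. Y. and S. Peters (2022). Reasoning about causal models with infinitely many variables. In *Proc. 36th AAAI Conference on Artificial Intelligence*. doi:10.1609/aaai.v36i5.20508.

Ibeling, D. and T. Icard (2023). Comparing causal frameworks: potential outcomes, structural models, graphs, and abstractions. In *Advances in Neural Information Processing Systems 36*. arXiv:2306.14351.

Peters, S. and J. Y. Halpern (2021). Causal modeling with infinitely many variables. arXiv:2112.09171.
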